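# The Exact Asymptotic Price of Coverage Hole Prevention for Circular Fields of View in a Uniform Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much monitoring performance a large team of quadcopters must give up so that its circular fields of view (FOVs) enclose no unmonitored area. We consider static deployments in a convex mission space of uniform importance, under two sensing models: covered area with freely chosen radii below a common bound, and an arbitrary nonincreasing radial sensing quality with equal radii. In both models we derive the exact large-team optimum. Between the packing and covering densities, it is attained by parallel rows of overlapping FOVs, which share the space with a completely covered patch once the density exceeds a threshold. For covered area, the largest loss against unconstrained deployment is about 2.04% of the mission space. We also solve the problem under the weaker condition on trios of quadcopters enforced by the barrier functions of Funada et al., where the largest loss of area is about 1.00%. On an explicit interval of densities, every asymptotically optimal deployment under that condition has at least $1-o(1)$ holes per quadcopter.

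## I. Introduction

Quadcopters with downward-facing cameras observe a union of disks on the ground. A gap enclosed by this union can hide an event in the middle of a region that appears to be under surveillance. Funada et al. [1] address this risk with nonsmooth control barrier functions, which stop a gap from opening among any three mutually neighboring FOVs.

The constraint competes with the monitoring objective. In the nine-quadcopter simulation of [1], the constrained controller ends slightly below the unconstrained one, while in the experiment it ends slightly above. Both controllers are local methods, so neither comparison isolates the cost of the constraint itself. This paper asks what that cost is, and what the best deployment looks like when holes are forbidden.

### A. Related Work

The unconstrained problem is classical. L. Fejes Tóth's moment theorem [2] implies that hexagonal deployments are asymptotically optimal for every nonincreasing radial sensing quality. Gruber [3] gave an analytic proof, and G. Fejes Tóth [4] extended the bound on covered area to all convex domains. The extreme cases are the densest packing of disks and Kershner's thinnest covering [5]. At every density strictly between these two, however, the hexagonal deployment has a hole in each lattice triangle. The classical theory thus gives only an upper bound for our problem.

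Other side conditions have been studied for sensor networks. Strip patterns are optimal for complete coverage combined with communication requirements [6], and trap coverage [7] bounds the diameter of holes. The recent work [8] develops a feedback law that closes holes. These works do not optimize a partial covering subject to having no holes, and we know of no earlier sharp bound for that problem.

### B. Proposed Approach and Contributions

We follow Fejes Tóth's strategy of comparing pieces of cells with right triangles. The absence of holes enters through the Euler characteristic of the union, which can be read from the power diagram as in Edelsbrunner [9]; a related count of holes appears in [10]. The new step is a partition of each cell that conserves angles separately at covered and uncovered vertices. It allows one inequality to be tight for two different lattices at once.

For uniform importance and the two models of Section III, the contributions are the following.

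- (a) We bound the performance of every finite hole-free deployment, and of every deployment satisfying the trio condition of [1] (Theorem 1).
- (b) We show that both bounds are asymptotically attained at every density (Theorem 2). In the area model, unequal radii give no asymptotic advantage.
- (c) We compute the largest asymptotic loss of covered area under each constraint (Theorem 3).
- (d) We prove that, on an interval of densities, optimizing under the trio condition forces asymptotically at least one hole per quadcopter (Theorem 4).

## II. Preliminaries

Let $\mathcal F_i$ be finitely many distinct closed disks with centers $c_i$ and radii $R_i$, and let $U$ be their union. The *power cell* $\mathcal V_i$ is the set on which $\|q-c_i\|^2-R_i^2$ is smallest among all indices. We keep only cells with nonempty interior. They form a face-to-face tiling by convex polygonal sets, and
$$U\cap\mathcal V_i=\mathcal F_i\cap\mathcal V_i. \tag{1}$$
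We also use two standard properties of the Euler characteristic $\chi$. It is additive on finite unions of compact convex sets, and $\chi(U)$ is the number of components of $U$ minus the number of bounded components of $\mathbb R^2\setminus U$.

A *profile* is a nonincreasing function $f:[0,\infty)\to[0,1]$ that is positive on $[0,1)$ and zero on $(1,\infty)$. In planar integrals, $f$ is evaluated at the distance from the relevant center. Area is denoted by $|\cdot|$.

**Definition 1.** A *wedge* of angle $\varphi\in[0,\pi/2)$ is a set given, in polar coordinates of either orientation about its apex, by $0\le\theta\le\varphi$ and $0\le\tau\le r(\theta)$, where $r$ is continuous and positive and $r(\theta)\cos\theta$ is nondecreasing. Wedges of angle zero are regarded as empty.

The choice $r=x/\cos\theta$ with angle $\alpha>0$ gives a right triangle $T=T(\alpha,x)$ with hypotenuse $\rho=x/\cos\alpha$. Let $\mu_T$ be the mean of $f$ on its *far side*, the side opposite the apex, and put
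$$\lambda_T=\int_0^\rho (f(\tau)-\mu_T)\,\tau\,d\tau,\qquad g_T=\int_T(f-\mu_T)-\lambda_T\alpha .$$
Each cross-section parallel to the far side is a copy of that side contracted toward the apex. Hence
$$\int_T(f-\mu_T)\ge0. \tag{2}$$
The next lemma is a tangent form of the concavity behind the moment theorem [2], [3], extended to wedges.

**Lemma 1.** Every wedge $W$ of angle $\varphi$ satisfies
$$\int_W(f-\mu_T)\le\lambda_T\varphi+g_T .$$
In particular, $g_T\ge0$. The inequality is strict if $x<1<\rho$ and $\varphi\ne\alpha$.

*Proof.* See Appendix A. ∎

## III. Problem Statement

### A. Quadcopters and Sensing Models

The mission space $\mathcal Q\subset\mathbb R^2$ is a convex body. A *deployment* consists of at most $n$ FOVs $\mathcal F_i$, each meeting $\mathcal Q$. We do not require their union to be connected. The performance is
$$\mathcal H=\int_{\mathcal Q}\max_i f\big(\|q-c_i\|/R_i\big)\,dq .$$
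We treat two models together.

- **Model A (area, variable zoom).** The radii are arbitrary in $(0,1]$ and $f=\mathbf 1_{[0,1]}$, so $\mathcal H=|U\cap\mathcal Q|$.
- **Model B (graded quality, fixed zoom).** All radii equal $1$ and $f$ is any profile.

Model B includes the coverage quality $\mathcal H_{\mathcal M}$ of [1] with uniform density, when the quadcopters share one focal length and one altitude no smaller than the desired viewing distance.

### B. Unmonitored Areas to Be Excluded

**Definition 2.** A *hole* is a bounded component of $\mathbb R^2\setminus U$. The number of holes is denoted by $h$, and a deployment is *hole-free* if $h=0$.

**Definition 3.** A *trio* consists of three quadcopters $i,j,l$ whose FOVs intersect pairwise and whose cells meet at a vertex $v$ of degree three. A deployment is *trio-safe* if, for each trio, $v\in\mathcal F_i$ or $v$ is not interior to the triangle $c_ic_jc_l$.

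Definition 3 is the condition encoded by the barrier functions of [1], where the word "hole" is reserved for gaps inside a trio. Hole-free deployments are trio-safe, because the FOVs of a trio cover the boundary of its triangle.

We call hole-free deployments *class 1*, trio-safe deployments *class 2*, and unrestricted deployments *class 3*. Our goal is the optimal performance per quadcopter in each class, as a function of the available area $s$ per quadcopter. For class 3 it is $\Phi_3(s)$, the integral of $f$ over a centered regular hexagon of area $s$. The hexagons inscribed in and circumscribed about the unit circle have areas
$$s_c=\tfrac{3\sqrt3}{2},\qquad s_p=2\sqrt3 .$$

## IV. Optimal Coverage under Hole Prevention

Throughout this section, $k\in\{1,2\}$ unless stated otherwise.

### A. Candidate Lattices

Define the *row lattice* and the *rhombic lattice* by
$$\Lambda_1(x)=\mathbb Z(2x,0)+\mathbb Z\big(x,\sqrt{4-x^2}\big),\qquad \Lambda_2(x)=\mathbb Z(2,0)+\mathbb Z\big(1,\sqrt{4x^2-1}\big).$$
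Their areas per point are
$$S_1(x)=2x\sqrt{4-x^2},\qquad S_2(x)=2\sqrt{4x^2-1}.$$
We restrict $x$ to the interval $X_k\subset(0,1]$ on which $S_k$ increases from $s_c$ to $s_p$.

The lattice $\Lambda_k(x)$ is generated by an acute triangle with $k$ sides of length $2x$ and $3-k$ sides of length $2$. Let $\rho>1$ be its circumradius, and set $\cos\alpha=x/\rho$ and $\cos\beta=1/\rho$. The Voronoi cell consists of $4k$ copies of $T_a=T(\alpha,x)$ and $4(3-k)$ copies of $T_b=T(\beta,1)$. Thus
$$k\alpha+(3-k)\beta=\pi/2,\qquad \beta\le\pi/6\le\alpha. \tag{3}$$
The inscribed hexagon consists of twelve copies of $T_c=T(\pi/6,\sqrt3/2)$. Write $\mu_c=\mu_{T_c}$.

Let $C_k(x)$ be the integral of $f$ over the cell of $\Lambda_k(x)$, let $\mu_k(x)=\mu_{T_a}$, and define
$$\ell_{k,x}(s)=C_k(x)+\mu_k(x)\big(s-S_k(x)\big),\qquad \Delta_k(x)=\ell_{k,x}(s_c)-\Phi_3(s_c).$$
These functions are continuous in $x$ by dominated convergence, since $f$ has only countably many discontinuities.

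**Lemma 2.** The function $\Delta_k$ has a largest zero $x_k\in X_k$. Moreover, $x_k<1$ and $\Delta_k>0$ on $(x_k,1]$. For $x\in[x_k,1]$, we have $\mu_k(x)\le\mu_c$ and $\ell_{k,x}(0)\ge\Delta_k(x)$.

*Proof.* Apply Lemma 1 with $T=T_c$ to the twelve triangles of the cell of $\Lambda_k(x)$. This gives
$$C_k(x)-\Phi_3(s_c)\le\mu_c\big(S_k(x)-s_c\big). \tag{4}$$
Hence $\Delta_k\le0$ at the left end of $X_k$. At the right end, $\mu_k(1)=0$ and $\Delta_k(1)=\Phi_3(s_p)-\Phi_3(s_c)>0$. This proves the claims about $x_k$.

For $x>x_k$, combining $\Delta_k(x)>0$ with (4) gives $\mu_k(x)\le\mu_c$, and continuity covers $x=x_k$. Finally, (2) gives
$$\ell_{k,x}(0)-\Delta_k(x)=\Phi_3(s_c)-\mu_k(x)s_c\ge\Phi_3(s_c)-\mu_cs_c\ge0. \qquad ∎$$

We will show that the optimum in class $k$ is the continuous function
$$\Phi_k(s)=\begin{cases}\Phi_3(s), & s\le s_c\ \text{ or }\ s\ge s_p,\\ \ell_{k,x_k}(s), & s_c\le s\le S_k(x_k),\\ C_k(x), & s=S_k(x),\ x_k\le x\le1.\end{cases} \tag{5}$$
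The linear piece describes a mixture of the thinnest covering and $\Lambda_k(x_k)$.

### B. Partition of a Power Cell

Fix a nonempty deployment and a convex $m$-gon $\Omega$ whose interior contains $U$. Discard repeated FOVs and intersect the power cells with $\Omega$. From now on, $\mathcal V_i$ denotes one of the resulting $n_0\le n$ cells with nonempty interior.

A *flag* consists of a cell, one of its sides, and one endpoint of that side. It has

- type $c$ if the endpoint lies in $U$;
- type $a$ if the side meets $U$ but the endpoint does not;
- type $b$ if the side misses $U$.

**Lemma 3.** Suppose that $c_i$ is interior to $\mathcal V_i$. Then $\mathcal V_i$ is tiled by wedges with apex $c_i$, one for each flag, with the following properties.

1. Wedges of type $c$ lie in $\mathcal F_i$.
2. Nonempty wedges of type $b$ have $r\ge R_i$.
3. At each covered corner, the angles of the two wedges sum to the exterior angle of the cell.

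*Proof.* List the corners $v_j$ counterclockwise, with increasing polar angles $\theta_j$ extended periodically to $j\in\mathbb Z$. Let $\nu_j$ be the angle of the outer normal of $e_j=[v_{j-1},v_j]$, chosen so that $|\theta-\nu_j|<\pi/2$ on $[\theta_{j-1},\theta_j]$. The exterior angle at $v_j$ is $\nu_{j+1}-\nu_j>0$.

If $e_j$ meets $\mathcal F_i$, set $\gamma_j=\nu_j$. Otherwise, let $\gamma_j$ be the point of $[\theta_{j-1},\theta_j]$ nearest to $\nu_j$.

We claim that $\gamma_j\le\gamma_{j+1}$. This is immediate if both sides meet $\mathcal F_i$ or both miss it. If only $e_j$ meets it, then $e_j$ contains a point closer to $c_i$ than $v_j$, so $\gamma_j=\nu_j<\theta_j\le\gamma_{j+1}$. The remaining case is symmetric.

Let $\eta_j$ be the point of $[\gamma_j,\gamma_{j+1}]$ nearest to $\theta_j$. Assign the directions $[\gamma_j,\eta_j]$ to the flag $(e_j,v_j)$, and $[\eta_j,\gamma_{j+1}]$ to $(e_{j+1},v_j)$. These pieces tile the cell. Property 3 holds because both sides at a covered corner meet $\mathcal F_i$.

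Suppose that the first piece has positive angle. Then $\nu_j\le\gamma_j<\eta_j\le\theta_j$, so this angle is less than $\pi/2$. A ray in a direction $\theta\in(\gamma_j,\theta_j)$ leaves the cell through a side $e_l$ with $l\le j$. Away from corners, the radial function of the cell therefore satisfies
$$r'(\theta)/r(\theta)=\tan(\theta-\nu_l)\ge\tan(\theta-\gamma_j)\ge0 .$$
Thus $r(\theta)\cos(\theta-\gamma_j)$ is nondecreasing, and the piece is a wedge. Also $r\le\|v_j-c_i\|$ on it, which gives property 1. If $e_j$ misses $\mathcal F_i$, then $[\gamma_j,\eta_j]\subset[\theta_{j-1},\theta_j]$, which gives property 2. The second piece is treated by reflection. ∎

### C. Counting Flags

For a vertex $v$ of the tiling of $\Omega$, let $\pi w(v)$ be the sum of the exterior angles of the cells at $v$. Put
$$t=\sum_{v\in U}w(v),\qquad u=\sum_{v\notin U}w(v),\qquad\text{so that}\quad t+u=2n_0 .$$
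Let $N_a,N_b,N_c$ be the numbers of flags of each type.

**Lemma 4.** Every deployment satisfies
$$N_c\le6t,\qquad N_a+N_b\le6u+2(m-6),\qquad N_a\le2u+4h .$$
A deployment of class $k$ satisfies $N_a\le2ku$.

*Proof.* Suppose that $d$ cells meet at $v$, so that $v$ carries $2d$ flags. In the interior of $\Omega$, we have $w=d-2$ and $d\ge3$. In the relative interior of a side of $\Omega$, we have $w=d-1$ and $d\ge2$. In both cases $2d\le6w$. At a corner of $\Omega$ with exterior angle $e$, we have $w=d-1+e/\pi$, so $2d\le6w+2-6e/\pi$. These corners are uncovered and their exterior angles sum to $2\pi$. The first two inequalities follow.

Let $n_1$, $E$ and $p$ count the cells, edges and vertices that meet $U$. On the interior of $\Omega$, the indicator functions of the cells, minus those of the edges, plus those of the vertices, sum to $1$. By (1), each of these sets meets $U$ in a convex set. Therefore
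$$n_1-E+p=\chi(U)\ge-h .$$
Since $N_a+N_c=4E$ and $N_c=2t+4p$, we obtain $N_a\le4n_0+4h-2t=2u+4h$. This also settles class 1.

For class 2, let $\delta(v)$ count the edges at an uncovered vertex $v$ that meet $U$. Then $N_a=2\sum_{v\notin U}\delta(v)$, so it suffices to show $\delta(v)\le2w(v)$. On $\partial\Omega$, we have $\delta\le d-1\le w$. At an interior vertex with $d\ge4$, we have $\delta\le d\le2w$. It remains to exclude $d=\delta=3$.

In that case, the three cells $i,j,l$ form a trio. Let $z$ point from $v$ along the edge between cells $i$ and $j$. The common power of $i$ and $j$ is convex on this edge, positive at $v$, and nonpositive somewhere, so it initially decreases. The power of $l$ is larger on the relative interior of the edge. Hence
$$\langle c_i-v,z\rangle=\langle c_j-v,z\rangle>\max\{0,\langle c_l-v,z\rangle\}.$$
Thus $v$ and $c_l$ lie strictly on the same side of the line $c_ic_j$. The same holds for the other two edges. The uncovered point $v$ is then interior to $c_ic_jc_l$, contrary to trio-safety. ∎

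### D. The Upper Bound

Fix $x\in[x_k,1]$. Abbreviate $\mu=\mu_k(x)$, $\Delta=\Delta_k(x)$ and $Z=\ell_{k,x}(0)$. To each type $\ast\in\{a,b,c\}$ we attach an affine function $L_\ast(\varphi)=\lambda_\ast\varphi+g_\ast$, where
$$\lambda_a=\lambda_b=\lambda_{T_a},\qquad g_a=g_{T_a},\qquad g_b=\tfrac\mu2(\rho^2\beta-\tan\beta),$$
$$\lambda_c=\lambda_{T_c}+\tfrac14(\mu_c-\mu),\qquad g_c=g_{T_c}+(\mu_c-\mu)\big(\tfrac{\sqrt3}{8}-\tfrac{\pi}{24}\big).$$
All three constants $g_\ast$ are nonnegative. When $R_i=1$, each wedge of Lemma 3 satisfies
$$\int_W(f-\mu)\le L_\ast(\varphi) \tag{6}$$
for its own type, and equality holds for the triangle $T_\ast$. We check this for nonempty wedges.

- For type $a$, (6) is Lemma 1.
- For type $b$, the wedge contains $T(\varphi,1)$, which contains the unit sector of angle $\varphi$. Hence
$$\int_W(f-\mu)-\lambda_b\varphi=\mu\big(\tfrac12\rho^2\varphi-|W|\big)\le\tfrac\mu2(\rho^2\varphi-\tan\varphi)\le g_b,$$
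where the last step uses $\rho=\sec\beta$.
- For type $c$, we have $r(\theta)\cos\theta\le\cos\varphi$. Hence $|W|\le\frac14\sin2\varphi\le\frac{\sqrt3}8+\frac14(\varphi-\frac\pi6)$. Multiply this by $\mu_c-\mu\ge0$ and add Lemma 1 for $T_c$.

Lemma 1 with $T=T_a$ and $W=T_b$ shows that
$$g_a\ge g_b,\quad\text{with strict inequality if }x<1. \tag{7}$$
Also $g_b\le\frac12\big(\frac{2\pi}9-\frac1{\sqrt3}\big)<\frac1{16}$, because $\beta\le\pi/6$.

In Model A, a radius can be less than $1$ and a center can lie outside its own cell. The next lemma handles both possibilities.

**Lemma 5.** In Model A, $L_\ast(\varphi)\ge\frac14(1-\mu)\varphi$ for all three types and all $\varphi\in[0,\pi/2]$.

*Proof.* See Appendix B. ∎

**Theorem 1.** In Model A or B, consider a deployment of class $k\in\{1,2\}$ whose FOVs lie in the interior of a convex $m$-gon $\Omega$. Then
$$\mathcal H\le n\,\Phi_k\big(|\Omega|/n\big)+\tfrac18\max\{m-6,0\}.$$

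*Proof.* We first assign an angle $\varphi_F$ to every flag $F$. In each cell, these angles will sum to $2\pi$, have property 3 of Lemma 3, and satisfy
$$\int_{\mathcal V_i}\Big(f\big(\|q-c_i\|/R_i\big)-\mu\Big)dq\le\sum_{F\text{ of }\mathcal V_i}L_{\mathrm{type}(F)}(\varphi_F). \tag{8}$$
If $c_i$ is interior to $\mathcal V_i$, use Lemma 3 and (6). A radius $R_i<1$ multiplies the bound (6) by $R_i^2$, which is harmless because $L_\ast\ge0$ by Lemma 5.

If $c_i$ is not interior to $\mathcal V_i$, we are in Model A and the cell contains at most half of $\mathcal F_i$. The left side of (8) is then at most $(1-\mu)\pi/2$. Give each flag half the exterior angle at its corner. Lemma 5 yields (8).

In both models, the maximum defining $\mathcal H$ is attained on $\mathcal V_i$ by the index $i$. The flags of type $c$ have total angle $\pi t$, and the others have total angle $\pi u$. Summing (8) gives
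$$\mathcal H-\mu|\Omega|\le\lambda_c\pi t+N_cg_c+\lambda_a\pi u+(N_a+N_b)g_b+N_a(g_a-g_b).$$
By (3) and the equality cases of (6),
$$\lambda_c\pi+6g_c=\tfrac12(Z-\Delta),\qquad \lambda_a\pi+6g_b+2k(g_a-g_b)=\tfrac12Z .$$
The first two inequalities of Lemma 4 now give
$$\mathcal H\le n\,\ell_{k,x}\big(|\Omega|/n\big)+2(m-6)g_b-(n-n_0)Z-\tfrac12t\Delta-(2ku-N_a)(g_a-g_b). \tag{9}$$
The three subtracted terms are nonnegative by Lemma 2, Lemma 4 and (7). If $s=|\Omega|/n\ge s_c$, then (5) provides an $x\in[x_k,1]$ with $\ell_{k,x}(s)=\Phi_k(s)$, and the theorem follows.

Suppose that $s<s_c$. In Model A, $\mathcal H\le|\Omega|=n\Phi_k(s)$. In Model B, let $T$ be one of the twelve right triangles of the regular hexagon of area $s$. Apply Lemma 1 to all wedges, of which there are at most $12n_0+2(m-6)$. Together with (2), this gives
$$\mathcal H\le n\Phi_3(s)+2(m-6)g_T. \tag{10}$$
Here $g_T$ is the integral of $\mu_T-f$ over the part of the circumscribed sector outside $T$. Hence $g_T\le\frac\pi{12}-\frac{\sqrt3}8<\frac1{16}$. ∎

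### E. Deployments Attaining the Bound

Fix $s>0$, and let $\mathcal Q_n$ be a dilate of a fixed convex body with $|\mathcal Q_n|=ns$.

**Theorem 2.** In Model A or B, and for $k\in\{1,2,3\}$, the supremum of $\mathcal H/n$ over deployments of class $k$ in $\mathcal Q_n$ converges to $\Phi_k(s)$. Unit radii suffice to approach this limit.

The case $k=3$ is Fejes Tóth's result and is included for comparison.

*Proof.* Let $\Omega_n$ be the convex hull of the integer points within distance $4$ of $\mathcal Q_n$. Its interior contains every FOV, since $4-\sqrt2>2$. Its area is $ns+O(\sqrt n)$, and it has $O(\sqrt n)$ sides because each side has length at least $1$. Theorem 1 gives the upper bound for $k=1,2$. For $k=3$, enlarge all radii to $1$ and use (10), whose derivation needs no restriction on $s$ or on the class. The hexagonal lattice attains that bound.

For the lower bound with $k=1,2$, a *block* will mean an $N\times N$ parallelogram of lattice points carrying unit FOVs. We use three kinds, with $\varepsilon>0$.

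1. *A hexagonal lattice with area at most $s_c$ per point.* The FOVs cover the convex hull of the block. An uncovered point escapes to infinity by moving directly away from the hull, so there is no hole.
2. *The lattice $(1+\varepsilon)\Lambda_1(x)$.* FOVs in different horizontal rows are disjoint, and a single row has no hole.
3. *The lattice $(1+\varepsilon)\Lambda_2(x)$.* Two FOVs can meet only if they lie in adjacent horizontal rows, so there is no trio.

A finite disjoint union of planar compact sets with connected complements has connected complement. Blocks with mutually disjoint unions therefore form a hole-free deployment if they are of kinds 1 and 2. They form a trio-safe deployment if they are of kinds 1 and 3.

Suppose that $s=\vartheta s_c+(1-\vartheta)S_k(x_k)$ with $\vartheta\in[0,1]$. Cut $\mathcal Q_n$ by a line into parts of areas $\vartheta ns_c$ and $(1-\vartheta)nS_k(x_k)$. Place the thinnest covering lattice in the first part and $(1+\varepsilon)\Lambda_k(x_k)$ in the second. Separate each lattice into blocks by deleting a fixed number of lattice lines between consecutive blocks. Keep the blocks whose FOVs and lattice cells lie in the interior of their part.

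This uses at most $n$ quadcopters. Each contributes at least $\Phi_3(s_c)$ or $C_k(x_k)$, respectively, on its own lattice cell. Letting $n\to\infty$, then $N\to\infty$, and then $\varepsilon\to0$ gives the lower bound
$$\vartheta\Phi_3(s_c)+(1-\vartheta)C_k(x_k)=\Phi_k(s).$$
The other ranges of (5) use the same construction with a single lattice. For $s>s_p$, apply it to a part of $\mathcal Q_n$ of area $ns_p$. ∎

## V. Comparison of the Two Constraints

### A. Loss of Covered Area

In Model A, the optimum is explicit:
$$C_k(x)=\pi-2k\big(\arccos x-x\sqrt{1-x^2}\big),$$
$$\mu_1(x)=\frac{\sqrt{(1-x^2)(4-x^2)}}{2-x^2},\qquad \mu_2(x)=\frac{\sqrt{(1-x^2)(4x^2-1)}}{x}.$$
Direct differentiation gives $C_k'=\mu_kS_k'$. Appendix B shows that $x_k$ is the only zero of $\Delta_k$, with $x_1>0.88$ and $x_2>0.875$. Write $\mu_k^\ast=\mu_k(x_k)$.

**Theorem 3.** In Model A, the largest asymptotic fraction of the mission space lost by restricting to class $k\in\{1,2\}$ is
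$$\max_{s>0}\frac{\Phi_3(s)-\Phi_k(s)}{s}=\sqrt3\,\tan\frac{\pi-s_c(1-\mu_k^\ast)}{6}-\mu_k^\ast .$$

*Proof.* The loss vanishes outside $(s_c,s_p)$. On this interval, write $s=s_p\cos^2\psi$ with $0<\psi<\pi/6$. Then $\Phi_3=\pi-6\psi+3\sin2\psi$, so
$$\Phi_3'=\sqrt3\tan\psi,\qquad \Phi_3-s\Phi_3'=\pi-6\psi,\qquad (\Phi_3')^2=\frac{3(s_p^2-s^2)}{s(s+s_p)} .$$

We first show that $\Phi_k'(s)=\mu_k(x)\ge\Phi_3'(s)$ when $s=S_k(x)$ and $x_k\le x<1$. For $k=1$, this reduces to
$$(4-x^2)\,s(s+s_p)\ge12(3-x^2)(2-x^2)^2,$$
which holds because $s(s+s_p)>20>12(2-x^2)^2$ for $x\ge0.88$. For $k=2$, it reduces to $(4-x^{-2})\,s(s+s_p)\ge48$. The left side increases with $x$ and exceeds $49$ at $x=0.875$. The loss is nonnegative, so it is nonincreasing on $[S_k(x_k),s_p]$.

On $[s_c,S_k(x_k)]$, we have $\Phi_k(s)=Z+\mu_k^\ast s$ with $Z=s_c(1-\mu_k^\ast)$. The derivative of the loss is $(Z-\pi+6\psi)/s^2$. Its numerator decreases with $s$, is positive at $s_c$, and is nonpositive at $S_k(x_k)$ by the previous paragraph. The maximum therefore occurs at $6\psi=\pi-Z$, where the loss equals $\Phi_3'-\mu_k^\ast$. ∎

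Evaluating these formulas gives the following rounded values. For reference, $s_c\approx2.598$ and $s_p\approx3.464$.

| Constraint | $x_k$ | $S_k(x_k)$ | $\mu_k^\ast$ | Covered at $s=3$ | Largest loss |
|---|---|---|---|---|---|
| Hole-free | 0.8820 | 3.166 | 0.6922 | 95.88% | 2.04% |
| Trio-safe | 0.8769 | 2.882 | 0.7897 | 97.05% | 1.00% |
| None | – | – | – | 97.90% | 0 |

### B. Holes Forced by the Trio Condition

The rhombic lattice satisfies the trio condition by enclosing each gap with four FOVs. The next theorem shows that a large number of holes is common to all asymptotically optimal deployments in the rhombic range.

**Theorem 4.** In Model A or B, let $S_2(x_2)<s<s_p$. Every sequence of trio-safe deployments in $\mathcal Q_n$ with $\mathcal H/n\to\Phi_2(s)$ has at least $n-o(n)$ holes.

*Proof.* Write $s=S_2(x)$ with $x_2<x<1$. Lemma 2 and (7) give $Z\ge\Delta>0$ and $g_a>g_b$. Apply (9) with the polygon $\Omega_n$ from Theorem 2. Each subtracted term must be $o(n)$, so
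$$n_0=n-o(n),\qquad t=o(n),\qquad N_a=4u-o(n).$$
In particular, $u=2n-o(n)$. By Lemma 4, $4h\ge N_a-2u=4n-o(n)$. ∎

## VI. Conclusion

For uniform importance and the two sensing models considered, we determined the exact large-team performance of hole-free and trio-safe deployments. At intermediate densities, row and rhombic lattices take the place of the hexagonal lattice, mixed with the thinnest covering above a threshold. Excluding every hole costs at most about 2.04% of the mission space in covered area. The trio condition costs about half as much in the worst case, but on a whole interval of densities its optimal deployments have asymptotically at least one hole per quadcopter.

These results concern static optima and do not assert that a given controller reaches them. Nonuniform importance, graded quality combined with unequal radii, and the exact optimum for a prescribed number of holes remain open.

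## Appendix A: Proof of Lemma 1

All terms are linear in $f$, and $f=\int_0^1\mathbf 1_{\{f>\zeta\}}\,d\zeta$. It therefore suffices to treat the indicator of a disk $D$ of radius $R$ about the apex. If $R\ge\rho$, then $\mu_T=1$ and $\lambda_T=g_T=0$. If $R\le x$, then $\mu_T=g_T=0$ and $\lambda_T=R^2/2$. The claim is immediate in both cases.

Let $x<R<\rho$, and rescale so that $R=1$. Then $\mu=\mu_T=\sqrt{1-x^2}/(x\tan\alpha)$ lies in $(0,1)$.

For $\varphi>0$, choose $\xi$ such that $T'=T(\varphi,\xi)$ has the same area as $W$. The nondecreasing function $r(\theta)\cos\theta-\xi$ vanishes at some $\theta_0$. The set $T'\setminus W$ lies within distance $\xi/\cos\theta_0$ of the apex, and $W\setminus T'$ lies beyond that distance. These two sets have equal areas, so $|W\cap D|\le|T'\cap D|$.

Now vary $\xi$. The derivative of $|T'\cap D|-\mu|T'|$ is the length of the far side times the difference between its covered fraction and $\mu$. That fraction is nonincreasing in $\xi$. The maximum therefore occurs where it equals $\mu$, namely at $\xi=\cos\psi$ with $\tan\psi=\mu\tan\varphi$. At this value, $T'\cap D$ consists of a triangle of area $\mu|T'|$ and a sector of angle $\varphi-\psi$. Hence
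$$|W\cap D|-\mu|W|\le G(\varphi):=\tfrac12\big(\varphi-\arctan(\mu\tan\varphi)\big).$$
This also holds for $\varphi=0$, and it is an equality for $W=T$. The derivative
$$G'(\varphi)=\frac12\Big(1-\frac{\mu}{\cos^2\varphi+\mu^2\sin^2\varphi}\Big)$$
is strictly decreasing, and $G'(\alpha)=\frac12(1-\mu\rho^2)=\lambda_T$. Thus $G(\varphi)\le\lambda_T\varphi+g_T$, with strict inequality for $\varphi\ne\alpha$.

Finally, if $x<1<\rho$, the positivity of $f$ on $[0,1)$ implies that a set of levels $\zeta$ of positive measure has $x<R<\rho$. This proves the strictness claim. ∎

## Appendix B: Proof of Lemma 5

In Model A, $\mu_c=1$ and $\lambda_{T_c}=0$. Hence $\lambda_c=(1-\mu)/4$, which settles type $c$. Since $L_a\ge L_b$ and $L_b(0)\ge0$, it remains to prove that $L_b(\pi/2)\ge(1-\mu)\pi/8$.

Let $y=x\tan\alpha$. The lattice triangles give
$$k=1:\quad y=\frac{2-x^2}{\sqrt{4-x^2}},\quad \beta=\arcsin\frac x2;$$
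$$k=2:\quad y=\frac{x}{\sqrt{4x^2-1}},\quad \beta=\frac\pi2-2\arcsin\frac1{2x}.$$
In both cases, $y$ decreases and $\beta$ increases with $x$. Since $\mu=\sqrt{1-x^2}/y$, we have $1-\mu^2=\tan^2\beta/y^2$, so $\mu$ is strictly decreasing. It follows from $\Delta_k'=-\mu_k'(S_k-s_c)$ that $\Delta_k$ is strictly increasing. Substitution gives $\Delta_1(0.88)<-0.002$ and $\Delta_2(0.875)<-0.001$. Therefore $x_1>0.88$ and $x_2>0.875$.

Using $x^2+\mu^2y^2=1$ and $\rho^2=x^2+y^2$, we obtain
$$\lambda_b=\tfrac12(1-\mu\rho^2)=(1-\mu)\sigma,\qquad \sigma=\tfrac12\big(x^2-y\sqrt{1-x^2}\big),$$
and $\sigma$ increases with $x$. Moreover,
$$g_b=\mu\int_0^\beta\theta\sec^2\theta\tan\theta\,d\theta\ge\frac{\mu\beta^3}{3}.$$
It is thus enough to verify
$$\frac\pi2\,\sigma+\frac{\mu}{1-\mu}\cdot\frac{\beta^3}3\ge\frac\pi8. \tag{11}$$
At $x=0.9$, we have $\sigma>1/4$ for both values of $k$, so (11) holds for $x\ge0.9$. On the remaining intervals, monotonicity and evaluation at the endpoints give the following bounds.

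| $k$ | Interval | $\sigma$ | $\beta$ | $\mu$ | Left side of (11) |
|---|---|---|---|---|---|
| 1 | $[0.88,\,0.9]$ | $>0.22$ | $>0.45$ | $>0.65$ | $>0.401$ |
| 2 | $[0.875,\,0.9]$ | $>0.23$ | $>0.35$ | $>0.72$ | $>0.397$ |

Since $\pi/8<0.393$, the lemma follows. ∎
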